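\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.9in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\gen}{\operatorname{gen}}

\begin{document}
\title{Limits of the fine structure of KMK moments\\ for Schur measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the Poissonized Plancherel measure, Waters found that each correction $\Phi_g$ to the moment series of the Kerov--Markov--Krein transform is a rational function of the leading term $\Phi_0$. We determine how far this extends among Schur measures whose potential is a real trigonometric polynomial of degree $d$. Every $\Phi_g$ is rational in $\Phi_0$ and the series variable together, but $\Phi_1$ is rational in $\Phi_0$ alone only when the potential is a single harmonic. Suppose that some critical value of the potential belongs to just one critical point. Then $\Phi_1$ has degree at least $2^{d-1}$ over $\C(\Phi_0)$, which is sharp for odd $d$, and for large $d$ the curve relating the two series has genus at least $2^d/100$. If the potential is also even, we find the least possible genus for every $d$. It is zero exactly when $d\le 4$.
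\end{abstract}

\section{Introduction}

The Poissonized Plancherel measure is the simplest of Okounkov's Schur measures \cite{Ok}, and many of its properties are shared by the whole family. Here we ask whether this is true of the fine structure of moments studied by Waters \cite{Wa}.

By a \emph{potential} of degree $d$ we mean a Laurent polynomial
\[
V(w)=\sum_{k=-d}^d v_kw^k,\qquad v_{-k}=\bar v_k,\quad v_0=0,\quad v_d\ne0 .
\]
It is real on the unit circle $\T$. We call it \emph{even} if all $v_k$ are real, so that $V(e^{i\theta})$ is even in $\theta$. The Schur measure of $V$ is
\[
P_n(\lambda)=\exp\Big(-n\sum_{k\ge1}\frac{|v_k|^2}{k}\Big)\,|s_\lambda|^2,
\]
where the Schur function is evaluated at the power sums $p_k=\sqrt n\,v_k$. The Kerov--Markov--Krein (KMK) transform, or transition measure \cite{Ke}, of $\lambda$ is given by
\[
\int\frac{d\mu_\lambda(s)}{u-s}=\frac{\prod_j(u-\xi'_j/\sqrt n)}{\prod_i(u-\xi_i/\sqrt n)},
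\]
where $\xi_i$ and $\xi'_j$ are the contents of the addable and the removable boxes. Moll \cite{Mo1,Mo2} showed that its expected moments are polynomials in $1/n$. We may therefore define power series $\Phi_g$ by
\[
\mathbb E\left[\int\frac{d\mu_\lambda(s)}{1-xs}\right]=\sum_{g\ge0}n^{-g}\,\Phi_g(x).
\]

The Poissonized Plancherel measure is the case $V=w+w^{-1}$. There $\Phi_0$ is the Catalan series $c=(1-\sqrt{1-4x^2})/2x^2$, and the conclusion of \cite{Wa} is that every $\Phi_g$ is a rational function of $c$. This conclusion is right, although the explicit formulas in \cite{Wa} omit some terms; see section \ref{sec:moll}. We do not use those formulas.

For other potentials there are two natural ways to extend the result. One can ask that the $\Phi_g$ be rational in $\Phi_0$, or only that they be rational in some common auxiliary series. We give lower bounds that obstruct both. They rest on a description of the field in which the corrections lie.

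\begin{theorem}\label{thm:field}
For every potential, all the $\Phi_g$ belong to the algebraic function field $\C(x,\Phi_0)$. The subfield $\C(\Phi_0,\Phi_1)$ has index at most two.
\end{theorem}

For each critical value of $\theta\mapsto V(e^{i\theta})$, count the critical points in $\mathbb R/2\pi\mathbb Z$ with that value, and let $r=r(V)$ be the least of these counts. Thus $r=1$ whenever the maximum of $V$ on $\T$ is attained only once. For instance, this happens if all $v_k\ge0$ and the $k$ with $v_k>0$ have no common factor.

\begin{theorem}\label{thm:degree}
Let $V$ be a potential of degree $d$.
\begin{enumerate}
\item[(a)] $\Phi_1$ is a rational function of $\Phi_0$ if and only if $V=v_dw^d+\bar v_dw^{-d}$. In that case so is every $\Phi_g$.
\item[(b)] The degree of $\Phi_1$ over $\C(\Phi_0)$ is at least $2^{\lceil d/r\rceil-1}$. Whenever $d/r$ is an odd integer, this bound is attained by $V=(w^r+w^{-r})^{d/r}$.
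\end{enumerate}
\end{theorem}

Let $Y$ be the compact Riemann surface with function field $\C(\Phi_0,\Phi_1)$. By L\"uroth's theorem, $\Phi_0$ and $\Phi_1$ are rational in a common series exactly when the genus $\gen Y$ is zero. Write $\nu_d=\frac1d\sum_{e\mid d}\varphi(e)2^{d/e}$ for the number of binary necklaces of length $d$.

\begin{theorem}\label{thm:genus}
\begin{enumerate}
\item[(a)] Among even potentials of degree $d\ge2$ with $r=1$, the least value of $\gen Y$ is
\[
\gamma_d=1+2^{d-3}-\tfrac12\nu_d .
\]
With $T_d$ the Chebyshev polynomial, it is attained by
\begin{equation}\label{eq:cheb}
V(e^{i\theta})=T_d\Big(\cos^2\frac{\pi}{2d}+\sin^2\frac{\pi}{2d}\,\cos\theta\Big)-\mathrm{const}.
\end{equation}
\item[(b)] For all sufficiently large $d$, every potential of degree $d$ with $r=1$ has $\gen Y\ge 2^d/100$.
\end{enumerate}
\end{theorem}

The first values are
\[
\begin{array}{c|ccccccccc}
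d&2&3&4&5&6&7&8&9&10\\ \hline
\nu_d&3&4&6&8&14&20&36&60&108\\
\gamma_d&0&0&0&1&2&7&15&35&75
\end{array}
\]
The table and the estimate $\nu_d\le 2^d/d+2^{d/2}$ show that $\gamma_d\ge1$ for all $d\ge5$. So for even potentials with $r=1$, no auxiliary series works beyond degree four. For $d=2,3,4$, the proof shows that (\ref{eq:cheb}) makes $x$ and all the $\Phi_g$ rational in one series.

Apart from \cite{Wa}, the closest earlier work that we know concerns the leading term. The series $\Phi_0$ counts weighted lattice excursions, and it is a classical algebraic function \cite{BF}. Bousquet-M\'elou \cite{BM} studied its degree over $\C(x)$ by Galois theory. She showed that the upper bound $\binom{2d}{d}$ is attained for indeterminate weights, and that the degree is at most $2^d$ for symmetric weights. We use the same Galois group. The main new step is to follow $\Phi_1$ onto the other sheets of $\Phi_0$, where a positivity argument gives its exact order at infinity.

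\section{Moll's expansion for a general potential}\label{sec:moll}

A \emph{path} will have nonzero integer steps and nonnegative heights. A \emph{marked pair} consists of a step $-k$ and a later step $+k$, for any $k\ge1$, and has weight $k$. An unmarked step $j$ has weight $v_j$, which is zero for $|j|>d$. Moll's expansion, which is based on the Lax operator of Nazarov and Sklyanin \cite{NS}, gives
\begin{equation}\label{eq:moll}
\Phi_g(x)=\sum_p\operatorname{weight}(p)\,x^{\operatorname{length}(p)} .
\end{equation}
The sum is over paths from height $0$ to height $0$ with $g$ disjoint marked pairs, and weights are multiplied. This is \cite[Theorem 4.3.1]{Mo2} with one site, $\bar\varepsilon=0$ and $\hbar=1/n$.

Marked pairs of every size occur even when $d=1$, whereas \cite{Wa} keeps only $k=1$. The first omitted path is $(1,1,-2,2,-1,-1)$. It changes the sixth moment from $5+8n^{-1}+n^{-2}$ to $5+10n^{-1}+n^{-2}$. As a check, the latter value says that the unscaled sixth moment for Plancherel partitions of $m$ is
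\[
5m(m-1)(m-2)+10m(m-1)+m .
\]
At $m=2$ this agrees with the direct value $(2^6+2)/3=22$.

\section{Paths and roots of the potential}\label{sec:paths}

The material of this section is standard; compare \cite{BF,BM}. Put $u=1/x$, and let $w_1,\dots,w_{2d}$ be the roots of $V(w)=u$. For large $u$, let $A$ and $B$ index the roots inside and outside $\T$. Then
\begin{equation}\label{eq:roots}
\bar v_d\,w_i^{-d}\sim u\quad(i\in A),\qquad v_d\,w_j^{d}\sim u\quad(j\in B).
\end{equation}
The entries of $a=(w_i)_{i\in A}$ and $b=(1/w_j)_{j\in B}$ are convergent series in $x^{1/d}$ without constant term. A loop around $u=\infty$ induces a permutation $\sigma$ with two cycles $A$ and $B$, each of length $d$. The ratio of two distinct roots in one cycle tends to a $d$th root of unity other than $1$.

For any set $S$ of $d$ indices define
\[
W_S=-\bar v_d^{\,-1}\prod_{i\in S}(-w_i),\qquad W=W_A .
\]
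Factoring $u-V$ gives
\begin{equation}\label{eq:WH}
u-V(w)=W^{-1}\prod_{j\in B}(1-w/w_j)\prod_{i\in A}(1-w_i/w),\qquad W\,W_B=|v_d|^{-2}.
\end{equation}
Let $R$ be the inverse of the matrix $(u\delta_{ij}-v_{j-i})_{i,j\ge0}$. Its entry $R_{ij}$ counts weighted unmarked paths from $i$ to $j$, with a factor $x^{\operatorname{length}+1}$. Equation (\ref{eq:WH}) writes $R^{-1}$ as an upper triangular Toeplitz matrix times a lower triangular one. Inverting the factors, we obtain
\begin{equation}\label{eq:R}
R_{ij}=W\sum_{\ell=0}^{\min(i,j)}h_{i-\ell}(a)\,h_{j-\ell}(b),
\end{equation}
where the $h_m$ are complete symmetric polynomials. In particular $\Phi_0=uW$.

Let $G$ be the Galois group of the roots over $\C(u)$, which is also their monodromy group. Let $\Orb$ be the orbit of the set $A$ under $G$, and put $N=|\Orb|$. By (\ref{eq:roots}),
\begin{equation}\label{eq:WS}
|W_S|\sim|v_d|^{-1}\,|u/v_d|^{-1+2|S\cap B|/d}\qquad(u\to\infty).
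\end{equation}
Thus $W_S\ne W$ for $S\ne A$, and $\C(x,\Phi_0)=\C(u,W)$ is the fixed field of the stabilizer of $A$.

Let $X$ be the compact Riemann surface of this field. The map $u:X\to\mathbb P^1$ has degree $N$, and we call the members of $\Orb$ its \emph{sheets}. Points above infinity correspond to orbits of $\sigma$ on $\Orb$. The sheet $A$ gives an unramified point $p_A$, and if $B\in\Orb$ there is likewise a point $p_B$.

The function $W$ has neither zeros nor poles above finite $u$. Together with (\ref{eq:WS}), this shows that $\Phi_0$ has the same zero divisor as $u$, and that its poles are all the points above infinity except $p_A$. Hence
\begin{equation}\label{eq:N}
[\C(x,\Phi_0):\C(\Phi_0)]=N .
\end{equation}

\section{The first correction term on the other sheets}\label{sec:first}

As in \cite{Wa}, we cut paths at marked steps. For one marked pair, (\ref{eq:moll}) becomes
\[
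x\Phi_1=\sum_{k\ge1}\sum_{i,j\ge0}k\,R_{0,i+k}\,R_{ij}\,R_{j+k,0}.
\]
Write $1/(u-V(w))=\sum_m\rho_mw^m$ on $\T$. For $m\ge0$, equation (\ref{eq:WH}) gives
\[
\rho_m=W\sum_{p\ge0}h_p(a)h_{p+m}(b),\qquad \rho_{-m}=W\sum_{q\ge0}h_{q+m}(a)h_q(b).
\]
Insert (\ref{eq:R}) into the formula for $x\Phi_1$, and put $i=\ell+p$, $j=\ell+q$, $m=\ell+k$. Summing $k$ from $1$ to $m$ yields
\begin{equation}\label{eq:Psi}
\Psi:=\frac{\Phi_1}{\Phi_0}=\sum_{m\ge1}\binom{m+1}{2}\rho_m\rho_{-m}.
\end{equation}
For $V=w+w^{-1}$ this says that $\Phi_1=c(c-1)^2/(2-c)^5$.

Set $D_i=w_iV'(w_i)$. Taking residues inside and outside $\T$ gives
\[
\rho_{-m}=-\sum_{i\in A}\frac{w_i^m}{D_i},\qquad \rho_m=\sum_{j\in B}\frac{w_j^{-m}}{D_j}.
\]
So $\Psi$ is a meromorphic function on $X$, and its value on the sheet $S$ is
\begin{equation}\label{eq:PsiS}
\Psi_S=-\sum_{i\in S,\ j\notin S}\frac{\kappa(w_i/w_j)}{D_iD_j},\qquad \kappa(z)=\frac{z}{(1-z)^3}.
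\end{equation}

\begin{lemma}\label{lem:order}
Let $d\ge2$ and $u\to\infty$. If $S\ne A,B$, then $u^2\Psi_S$ has a limit $C_S$, and $0<|C_S|<\binom d2$. Also $u^4\Psi_B\to-\sum_{m=2}^d\binom m2|v_m|^2$.
\end{lemma}

\begin{proof}
We have $D_i\sim-d\,u$ on $A$ and $D_j\sim d\,u$ on $B$. Since $\kappa$ vanishes at $0$ and $\infty$, pairs with one index in $A$ and one in $B$ contribute $o(u^{-2})$ to (\ref{eq:PsiS}). Therefore
\[
C_S=-d^{-2}\sum\kappa(\zeta_{ij}),\qquad \zeta_{ij}=\lim w_i/w_j,
\]
where the sum is over $i\in S$ and $j\notin S$ lying in the same cycle of $\sigma$. There are such pairs because $S\ne A,B$. For $|\zeta|=1$ and $\zeta\ne1$,
\[
\frac{\zeta}{(1-\zeta)^2}=-\frac1{|1-\zeta|^2},\qquad \operatorname{Re}\frac1{1-\zeta}=\frac12 .
\]
Every $\kappa(\zeta_{ij})$ thus has negative real part, and $C_S\ne0$.

For the upper bound, note that each unordered pair of indices occurs at most once. The $d$th roots of unity $\zeta\ne1$ satisfy $|1-\zeta|\ge4/d$ and $\sum_\zeta|1-\zeta|^{-2}=(d^2-1)/12$. Hence
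\[
|C_S|\le\frac1d\sum_\zeta|1-\zeta|^{-3}\le\frac{d^2-1}{48}<\binom d2 .
\]
Finally, $\kappa(1/z)=-\sum_{m\ge2}\binom m2z^m$, so $\Psi_B=-\sum_{m\ge2}\binom m2\rho_m\rho_{-m}$. The last assertion follows because $\rho_m=v_mx^2+O(x^3)$ for $m\ne0$, and the order of $\rho_m$ in $x$ tends to infinity with $|m|$.
\end{proof}

\section{The field of the correction terms}\label{sec:field}

We now prove theorem \ref{thm:field}. Fix one of the finitely many ways of pairing $2g$ marked steps. Its contribution to $x\Phi_g$ is a sum of products of $2g+1$ entries of $R$, weighted by the product $k_1\cdots k_g$ of the sizes of the pairs. We may allow $k_i=0$, since those terms have weight zero.

Expand each entry by (\ref{eq:R}), and each $h_m$ into monomials. A term is now specified by the sizes $k_i$, the heights before and after the marked steps, the indices $\ell$, and the exponents of the monomials. These range over the set $M$ of nonnegative integer solutions of a homogeneous linear system with integer coefficients. For any such system, $\sum_{\mathbf m\in M}\mathbf z^{\mathbf m}$ is a polynomial divided by a product of factors $1-\mathbf z^{\mathbf m}$ with $0\ne\mathbf m\in M$ \cite[Section 4.5]{St}. Applying Euler operators inserts the weight $k_1\cdots k_g$ and preserves this form.

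In a nonzero solution, some exponent of $a$ or $b$ is nonzero. Otherwise the height would change only at marked steps, and the first change would be a descent from height zero. We can therefore specialize the variables that record exponents to the entries of $a$ and $b$, and all other variables to $1$, without making a denominator vanish. It follows that $x\Phi_g/W^{2g+1}$ is a rational function of $a$ and $b$, symmetric in each. So $\Phi_g$ is fixed by the stabilizer of $A$, and lies in $\C(x,\Phi_0)$.

Let $\delta$ be the degree of the natural map $\pi:X\to Y$. It remains to show that $\delta\le2$. By (\ref{eq:N}), $\delta$ divides $N$. If $d=1$ then $N\le2$, so assume $d\ge2$.

Suppose first that $B\notin\Orb$. By lemma \ref{lem:order}, $\ord_p\Psi=-2\ord_pu$ at every pole $p$ of $\Phi_0$. These are the points above infinity other than $p_A$, so the orders of $\Psi$ at them add up to $2(N-1)$. They form a union of fibres of $\pi$, and $\Psi$ is a function on $Y$, so this sum is a multiple of $\delta$. Since $\delta$ also divides $N$, it divides $2$.

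Suppose next that $B\in\Orb$. We compare the values of $\Phi_0\Phi_1=u^2W^2\Psi$ at the poles of $\Phi_0$. By (\ref{eq:WS}) and lemma \ref{lem:order}, the value at $p_B$ is finite and has modulus at least $\binom d2|v_d|^{-2}$. At any other pole it is $0$ or $\infty$, or else $|S\cap B|=d/2$ and its modulus is
\[
|C_S|\,|v_d|^{-2}<\binom d2|v_d|^{-2}.
\]
Thus $p_B$ is the only point in its fibre, and $\pi$ has ramification index $\delta$ there. Since $\Phi_0$ has a double pole at $p_B$, again $\delta$ divides $2$. This proves theorem \ref{thm:field}.

\section{Lower bound for the degree}\label{sec:degree}

By (\ref{eq:N}), the degree of $\Phi_1$ over $\C(\Phi_0)$ is $N/\delta$. The inequality in theorem \ref{thm:degree}(b) will therefore follow from
\begin{equation}\label{eq:Nbound}
N\ge2^{\lceil d/r\rceil}.
\end{equation}

Choose a value $u_0$ taken at exactly $r$ critical points on $\T$. Move $u$ through the upper half plane to $u_0+i\epsilon$, avoiding branch points. No root crosses $\T$, so $A$ still indexes the roots inside it. Let $\tau$ be the permutation induced by a small loop around $u_0$. A root of $V=u_0$ of multiplicity $m$ gives an $m$-cycle of $\tau$. If the root is off $\T$, or if $m=1$, this cycle is contained in $A$ or in $B$.

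At each of the $r$ remaining roots there is a local coordinate $t$ in which $V=u_0\pm t^m$ and the unit disc is $\operatorname{Im}t>0$. The nearby roots form a regular $m$-gon centred at $t=0$, and $\tau$ rotates it by one vertex. The vertices in $A$ form a nonempty proper arc, so exactly one vertex leaves $A$ and one enters. Hence the symmetric difference $A\triangle\tau A$ has $r$ elements in $A$ and $r$ in $B$.

Consider the list of sheets $\sigma^k\tau A$, $0\le k<d$, with repetitions allowed. Each differs from $A$, and each index distinguishes $A$ from exactly $r$ entries. Transporting this list by $G$, we attach to every sheet a list with the same properties.

We now adapt the familiar proof that a subgraph of the cube with minimum degree $t$ has at least $2^t$ vertices. We claim that if $\emptyset\ne\mathcal F\subset\Orb$, and each member of $\mathcal F$ has at least $t$ entries of its list in $\mathcal F$, then $|\mathcal F|\ge2^{\lceil t/r\rceil}$. For $t\le0$ this is trivial. For $t>0$ the family has at least two members, so some index belongs to some of them but not to all. Splitting $\mathcal F$ by this index gives two nonempty families that satisfy the hypothesis with $t-r$. The claim follows by induction, and $\mathcal F=\Orb$ gives (\ref{eq:Nbound}).

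For sharpness, let $V=(w^r+w^{-r})^e$ with $e$ odd. The values $\pm2^e$ are each taken at $r$ critical points on $\T$. The only other possible critical value is $0$, which is taken at $2r$ points. So $r(V)=r$. A sheet is determined by choosing, for each root $y$ of $y^e=u$, one of the two solutions $w^r$ of $w^r+w^{-r}=y$. Hence $N\le2^e$.

The unmarked steps of a contributing path in (\ref{eq:moll}) are odd multiples of $r$ with sum zero, so their number is even. Thus every $\Phi_g$ is even in $x$. This forces $\delta=2$, and completes the proof of part (b).

For part (a), let $V$ be a single harmonic. Then $\Phi_0$ is a rescaled Catalan series, so $N=2$. The $\Phi_g$ are again even in $x$, so they generate a proper subfield of $\C(x,\Phi_0)$. By (\ref{eq:N}), this subfield is $\C(\Phi_0)$.

Conversely, suppose that $\Phi_1\in\C(\Phi_0)$. Then $N=\delta\le2$, and $N=2$ by (\ref{eq:Nbound}). Since $\sigma$ fixes $A$, it fixes the other sheet, which must be $B$. So $W+W_B$ is a rational function of $u$ without finite poles, that is, a polynomial. By (\ref{eq:moll}), $W=u^{-1}+m_2u^{-3}+O(u^{-4})$ with $m_2=\sum_{k\ge1}|v_k|^2$. Equation (\ref{eq:WH}) now gives
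\[
|v_d|^2(W+W_B)=u+\big(|v_d|^2-m_2\big)u^{-1}+O(u^{-2}).
\]
Hence $m_2=|v_d|^2$, and $v_1=\dots=v_{d-1}=0$. This proves theorem \ref{thm:degree}.

\section{Counting ramification}\label{sec:ram}

From now on $d\ge2$ and $r=1$. For $\tau\in G$, let $\eta(\tau)$ be the average over $S\in\Orb$ of $1-1/L$, where $L$ is the length of the $\tau$-orbit of $S$. Let $\eta$ be the sum of $\eta(\tau)$ over the local monodromies at the critical values of $V:\C^*\to\C$. Let $\nu$ be the number of points of $X$ above infinity. The Riemann--Hurwitz formula reads
\begin{equation}\label{eq:RH}
2\gen X-2=(\eta-1)N-\nu .
\end{equation}
When $\delta=1$ we have $Y=X$. The next lemma handles the other case.

\begin{lemma}\label{lem:inv}
Suppose that $\delta=2$ and $\gen X\ge1$. Then the involution $\iota$ of $X$ over $Y$ sends $(u,W)$ to $(-u,-W)$, and
\begin{equation}\label{eq:RHY}
2\gen Y-2\ge\tfrac12(\eta-1)N-\nu .
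\end{equation}
\end{lemma}

\begin{proof}
The zero divisor of $u$ is that of $\Phi_0$. At the poles of $\Phi_0$ other than $p_B$ we have $\ord u=-\frac12\ord\Psi$. If $p_B$ exists, it is fixed by $\iota$, by section \ref{sec:field}. So $\operatorname{div}(u)+p_A$ is invariant under $\iota$, and $(u\circ\iota)/u$ has divisor $p_A-\iota p_A$.

Since $\gen X\ge1$, this function is a constant, necessarily $\pm1$. It is not $1$, because $u$ and $\Phi_0$ generate the field of $X$. Hence $u$ and $W=\Phi_0/u$ both change sign. A fixed point of $\iota$ is then a zero or pole of $W$, so there are at most $\nu$ of them. Riemann--Hurwitz for $\pi$, together with (\ref{eq:RH}), gives (\ref{eq:RHY}).
\end{proof}

We also need a source of ramification when there are few critical values.

\begin{lemma}\label{lem:mult}
If $V$ has only two local extrema on $\T$, and all its critical values lie in $I=V(\T)$, then $V'$ has a multiple zero on $\T$. These hypotheses hold if $V$ has only two critical values, and in that case there are only two critical points on $\T$.
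\end{lemma}

\begin{proof}
The complement of $I$ in the sphere is a disc whose only branch point is $\infty$. Its preimage is a disjoint union of discs, so $V^{-1}(I)$ is connected. Suppose that all zeros of $V'$ on $\T$ are simple. Then they are just the maximum and the minimum. Near these two points, and also near every regular point of $\T$, the set $V^{-1}(I)$ coincides with $\T$. By connectedness $V^{-1}(I)=\T$. Interior points of $I$ then have only two preimages, which contradicts $d\ge2$.

If there are only two critical values, they are the endpoints of $I$. Every critical point on $\T$ is then a global maximum or minimum. These alternate, so $r=1$ leaves one of each.
\end{proof}

\section{The least genus for even potentials}

Let $V$ be even, and write $V=P(w+1/w)$ with $P$ a real polynomial of degree $d$. The roots come in pairs $w,1/w$, and each sheet selects one root from each pair. By (\ref{eq:Nbound}), all $2^d$ selections occur. The permutation $\sigma$ acts on them by rotating binary words, so
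\[
N=2^d,\qquad \nu=\nu_d .
\]
The points $w=\pm1$ are critical, and the other critical points on $\T$ occur in conjugate pairs with equal values. Since $r=1$, one of the values $u_\pm=P(\pm2)$ is taken at no other critical point on $\T$. In particular $u_+\ne u_-$.

The local monodromy at $u_0$ acts on sheets as a product, with one factor for each root $y$ of $P=u_0$. Let $y$ have multiplicity $\ell$.

If $y\ne\pm2$, the factor is the rotation of $\{\pm1\}^\ell$. This has two fixed words, one orbit of length two when $\ell$ is even, and otherwise only orbits of length at least three.

If $y=\pm2$, the $2\ell$ nearby roots form one cycle, and the factor is
\[
(\epsilon_1,\dots,\epsilon_\ell)\mapsto(-\epsilon_\ell,\epsilon_1,\dots,\epsilon_{\ell-1}).
\]
Its $\ell$th power changes all signs, so its orbit lengths divide $2\ell$ but not $\ell$. For even $\ell$ they are at least four. For odd $\ell$ one orbit has length two, and the others have length at least six.

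An orbit in a product is at least as long as its image in a factor. Counting orbits, we find that a single root $y$ gives the following lower bound on $\eta(\tau)$:
\begin{equation}\label{eq:table}
\begin{array}{c|ccc}
&\ell=1&\ell=2&\ell\ge3\\ \hline
y\ne\pm2&0&1/4&1/2\\
y=\pm2&1/2&3/4&3/4
\end{array}
\end{equation}

The values $u_\pm$ each contribute at least $1/2$ to $\eta$, and any third critical value contributes at least $1/4$. If there is no third value, lemma \ref{lem:mult} shows that $y=2$ or $y=-2$ has $\ell\ge2$. In either case $\eta\ge5/4$, and (\ref{eq:RH}) gives $\gen X\ge\gamma_d$. This proves the lower bound in theorem \ref{thm:genus}(a) when $\delta=1$. The bound is trivial for $d\le4$.

Now let $\delta=2$ and $d\ge5$, so that lemma \ref{lem:inv} applies. The values of $W$ above $-u$ are the negatives of its values above $u$. For large $u$, by (\ref{eq:WS}), the smallest in modulus is $W_A$ and the next $d$ are $W_Aw_i^{-2}$, $i\in A$. So the set $\{w_i^2:i\in A\}$ is the same at $u$ and at $-u$. Taking $u=V(w)$ with $w$ small, we conclude that $V(-w)=-V(w)$.

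Thus $P$ is odd and $u_-=-u_+$. Moreover, each of $u_\pm$ is taken at only one critical point on $\T$. We claim that $\eta\ge3/2$. If there is a critical value other than $0$ and $u_\pm$, then it and its negative each contribute at least $1/4$, and the claim holds.

Otherwise $u_\pm$ are the extreme values on $\T$, and all critical points on $\T\setminus\{\pm1\}$ have value $0$. So $V$ is monotone on each half circle, and by lemma \ref{lem:mult} the derivative $V'$ has a multiple zero on $\T$. If this zero is $1$ or $-1$, then by symmetry $u_+$ and $u_-$ both contribute at least $3/4$. If it is elsewhere, then $\ell\ge3$ there, and the value $0$ contributes at least $1/2$. This proves the claim. Now (\ref{eq:RHY}) gives $2\gen Y-2\ge2^{d-2}-\nu_d$, that is, $\gen Y\ge\gamma_d$.

It remains to examine (\ref{eq:cheb}). As $\theta$ runs from $0$ to $\pi$, the argument of $T_d$ runs from $1$ to $\cos(\pi/d)$. So $V$ is strictly decreasing on this interval, and $r=1$. All critical points of $T_d$ are simple and have value $\pm1$. Hence the only critical values of $V$ are $u_\pm$, and every multiplicity $\ell$ is at most two.

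The root $y=2$ is simple and the root $y=-2$ is double. Every orbit at $u_+$ therefore has length two, and every orbit at $u_-$ has length four. So $\eta=5/4$ and $\gen Y\le\gen X=\gamma_d$, which proves theorem \ref{thm:genus}(a). For $d\le4$ the curve $X$ itself is rational. By theorem \ref{thm:field}, a coordinate on $X$ vanishing at $p_A$ is then a series in which $x$ and all the $\Phi_g$ are rational.

\section{The genus without symmetry}

For theorem \ref{thm:genus}(b) we no longer have an explicit description of $\Orb$. Instead we bound the proportion $f(\tau)$ of sheets fixed by $\tau\in G$, as is usual in the study of genus zero monodromy groups \cite{GT}. We claim that
\begin{equation}\label{eq:fix}
f(\tau)\le\frac4{4+s}\qquad\text{if $\tau$ moves $s$ of the $2d$ roots.}
\end{equation}

Call two sheets $S,S'$ neighbours if $|S\triangle S'|=2$. For fixed $S$, the pairs $S\triangle S'$ form a bipartite graph between $S$ and its complement. For $S=A$ this graph is invariant under $\sigma$, and it has an edge by section \ref{sec:degree}, since $r=1$. It is therefore regular of some degree $q\ge1$. By transitivity the same holds for every $S$.

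If two neighbours are both fixed by $\tau$, then so are the two roots in which they differ. A fixed sheet thus has at least $qs/2$ neighbours that are not fixed.

A sheet $S$ that is not fixed splits some cycle $Z$ of $\tau$. A fixed neighbour of $S$ must differ from it in a root $i$ with $Z\cap S=\{i\}$ or $Z\setminus S=\{i\}$. There are at most two such roots, so $S$ has at most $2q$ fixed neighbours. Counting pairs gives $f(\tau)\,qs/2\le2q\,(1-f(\tau))$, which is (\ref{eq:fix}).

Separating orbits of length one, two and at least three, we also have
\begin{equation}\label{eq:eta}
\eta(\tau)\ge\tfrac12\big(1-f(\tau)\big)+\tfrac16\big(1-f(\tau^2)\big).
\end{equation}
The following consequences of (\ref{eq:fix}) and (\ref{eq:eta}) hold uniformly in $V$.
\begin{enumerate}
\item[(i)] If $\tau\ne1$, then $\eta(\tau)\ge1/6$.
\item[(ii)] If $s\to\infty$, then $\eta(\tau)\ge1/2-o(1)$. If also $\tau^2\ne1$, then $\eta(\tau)\ge1/2+1/18-o(1)$.
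\item[(iii)] If the length of the longest cycle of $\tau$ on roots tends to infinity, then $f(\tau^j)\to0$ for each fixed $j\ge1$, and so $\eta(\tau)\to1$.
\end{enumerate}
Applying (iii) to $\sigma$ shows that $\nu=o(N)$ as $d\to\infty$.

We next show that $\eta\ge19/18-o(1)$. Suppose instead that $\eta\le19/18-\epsilon$ along a sequence of potentials with $d\to\infty$. There are at least two critical values, and by (i) there are at most six. Choose local monodromies with product $\sigma^{-1}$. After passing to a subsequence, their number is constant, and for each of them the number of moved roots either stays bounded or tends to infinity. Call those of the second kind large. At least one is large, because $\sigma$ moves every root.

If only one is large, it agrees with $\sigma^{-1}$ outside a bounded set of roots, so (iii) applies to it. With (i) this gives $\eta\ge7/6-o(1)$, a contradiction. Hence at least two are large. By (i) and (ii), there is then no third critical value, and both monodromies are involutions. So $V$ has two critical values and all zeros of $V'$ are simple, contrary to lemma \ref{lem:mult}.

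Equation (\ref{eq:RH}) now gives $\gen X\ge(1/36-o(1))N$. For large $d$, lemma \ref{lem:inv} is therefore available when $\delta=2$, and in both cases $\gen Y\ge(1/72-o(1))N$. Since $N\ge2^d$, theorem \ref{thm:genus}(b) follows.

The example (\ref{eq:cheb}) has genus asymptotic to $2^{d-3}$, so this bound is sharp up to the constant. We have not determined whether $\gamma_d$ remains the exact minimum for potentials that are not even, and we prove no genus bound when $r>1$.

\end{document}
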